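# How the method of cyclic projections depends on the order of the sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting periodically onto $N$ closed affine subspaces of a Hilbert space produces an orbit that either converges to a cycle or tends to infinity. We ask how the outcome depends on the order, or more generally the periodic schedule, in which the subspaces are visited. For every $N\ge3$, the convergent schedules, counted up to shift and repetition, can form any prescribed set. We also determine all the ways in which power laws of convergence and escape from a common starting point can be distributed among the schedules. If the subspaces have positive gap, the only restriction is that escape is slower than $\sqrt n$. If the gap is zero but unattained, all schedules share one exponent. If the subspaces intersect, a rate $n^\alpha$ with $-1/2<\alpha<0$ is shared by all schedules, whereas exponents below $-1/2$ can be assigned freely. For closed convex sets, every set of schedules occurs in $\mathbb R^3$, but for each $N$ only finitely many occur in the plane.

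## 1. The problem

### 1.1. Introduction and formulation

A convex feasibility problem consists of finitely many closed convex sets. They come in no particular order, but the method of cyclic projections requires one. Once it has been chosen, the method obeys the following alternative, whether or not the sets intersect.

**Fact 1.1.1.** (Bauschke, Borwein, and Lewis [4, Theorems 5.2.1 and 5.7.5, Corollary 4.3.5]) Let $Q$ be a finite composition of projections onto closed convex nonempty subsets of a Hilbert space. If $Q$ has no fixed point, then $\|Q^nx\|\to\infty$ for every $x$. Otherwise every sequence $(Q^nx)$ converges weakly to a fixed point, and in norm if the sets are affine. If the sets intersect, their intersection is the fixed point set of $Q$. For affine sets, the limit is the fixed point nearest to $x$.

Both outcomes occur for affine subspaces (Kosmol and Zhou [12]). Our question is this: *if the outcome is known for some orders, what follows for the others?*

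Several related properties are insensitive to the order. The minimal displacement $\inf_x\|x-Qx\|$ is always zero (Bauschke [3]), and even the closure of the range of $I-Q$ is invariant under permutations (Bauschke and Moursi [5]). The angle of a tuple of subspaces is unchanged by reversal (Kayalar and Weinert [11]). If that angle is positive for one order, then it is positive for all, and all orders converge linearly [4, Remarks 3.7.6 and Theorem 5.7.8].

On the other hand, cycles admit no variational characterization (Baillon, Combettes, and Cominetti [2]). The closest earlier result is an example of De Pierro [8]. For two parallel lines and a region bounded by a hyperbola, one order has a cycle and the other does not. To our knowledge, the possible patterns have not been determined, and no such example has been given for affine subspaces.

We determine the patterns completely, together with the possible power laws of convergence and escape.

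**Setting.** Throughout, $N\ge3$, $H$ is a real Hilbert space, and $C_1,\dots,C_N$ are closed convex nonempty subsets with projections $P_1,\dots,P_N$. Put
$$\rho(x):=\Big(\sum_i d(x,C_i)^2\Big)^{1/2}.$$
We call $\inf\rho$ the *gap* of the sets.

A *schedule* is a word $w=(w_1,\dots,w_m)$ over $\{1,\dots,N\}$, extended $m$-periodically to $\mathbb Z$, in which every index occurs and $w_t\ne w_{t+1}$ for all $t$. We set
$$\boxed{Q_w:=P_{w_m}\cdots P_{w_1}.}$$
The *sweep* from $x$ is given by $x_0:=x$ and $x_t:=P_{w_t}x_{t-1}$ for $1\le t\le m$. A *cycle* of $w$ is an $m$-periodic sequence $(f_t)$ with $f_t=P_{w_t}f_{t-1}$.

Two schedules are *equivalent* if their periodic extensions are shifts of each other. By Fact 1.1.1, either both have a cycle or neither has. We fix an arbitrary set $\mathcal W$ containing one schedule from each class. It is countably infinite, and the orders of the sets account for $(N-1)!$ of the classes.

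Given a starting point $x^0$, we say that $w$ has *exponent*

- $\alpha\in(0,\infty)$, if $\|Q_w^nx^0\|\asymp n^\alpha$;
- $\alpha\in(-\infty,0)$, if $\|Q_w^nx^0-f\|\asymp n^\alpha$ for some $f\in H$;
- $-\infty$, if $(Q_w^nx^0)$ converges linearly.

A schedule need not have an exponent.

**Overview.** Section 2 collects estimates and two elementary lemmas. In Section 3 we construct configurations whose cycles retain the whole schedule. Section 4 turns one of them into affine subspaces for which the slowly decaying modes of different schedules can be controlled separately.

The main results are in Section 5. Theorem 5.2.1 shows that a family of exponents $(\alpha_w)_{w\in\mathcal W}$ is realized by closed affine subspaces and a starting point exactly under the following conditions.

| The subspaces have | Condition on the exponents |
|---|---|
| a common point | all are below $-1/2$, or all equal one number in $[-1/2,0)$ |
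| no common point and gap zero | all equal one number in $(0,1/2)$ |
| positive gap | all are below $1/2$ |

In particular, every subset of $\mathcal W$ is the set of schedules with a cycle for some closed affine subspaces of $\ell_2$ (Corollary 5.2.2). For convex sets, the same is true in $\mathbb R^3$ and false in $\mathbb R^2$ (Theorem 5.3.1).

### 1.2. Notation

We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for all large $n$. The letter $K$ denotes positive constants, which may depend on the schedules involved and may change from line to line. The *reverse* of $w$ is $\bar w:=(w_m,\dots,w_1)$. The bracket $[\,\cdot\,]$ is $1$ if the statement inside is true and $0$ otherwise.

## 2. A toolbox

### 2.1. Sweeps over affine subspaces

In this subsection each $C_i$ is a translate of a closed linear subspace $L_i$. Put $T_w:=P_{L_{w_m}}\cdots P_{L_{w_1}}$, so that $T_w^*=T_{\bar w}$ and $Q_wx=T_wx+Q_w0$. Define linear operators $R,S_w:H\to L_1^\perp\times\dots\times L_N^\perp$ by
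$$(Rx)_i:=P_{L_i^\perp}x,\qquad (S_wx)_i:=\sum_{1\le t\le m,\ w_t=i}(x_{t-1}-x_t),$$
where $(x_t)$ is the sweep from $x$ over the *linear* subspaces. Then $R^*z=\sum_iz_i$, and
$$R^*S_w=I-T_w,\qquad |\rho(x)-\rho(y)|\le\|R(x-y)\|.\tag{1}$$

**Fact 2.1.1.** (see Badea and Seifert [1]) Every finite product $T$ of orthogonal projections satisfies $\sup_n n\|T^n(I-T)\|<\infty$. (The real case follows from the complex one by complexification.)

Estimates like (ii) and (iii) below are due to Reich and Zalas [13]; see also Borodin and Kopecká [6]. We include the proofs.

**Proposition 2.1.2.** For every schedule $w$ there is $K$ such that, for all $x,y\in H$ and $n\ge1$:

(i) $\|Q_w^nx-y\|^2+K^{-1}\sum_{k=0}^{n-1}\rho(Q_w^kx)^2\le\|x-y\|^2+Kn\rho(y)^2$.

(ii) $\|S_wx\|\le K\|Rx\|$ and $\|RT_w^n\|+\|T_w^nR^*\|\le Kn^{-1/2}$.

Moreover:

(iii) $\|T_w^nu\|=o(n^{-1/2})$ for every $u\in\operatorname{range}(R^*)$.

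(iv) $\|Q_w^nx\|=o(n^{1/2})$ for every $x\in H$.

**Proof.** A sweep from $x$ visits every $C_i$, and it satisfies $\|x_t-x\|\le\|x_{t-1}-x\|+d(x,C_{w_t})$. Hence
$$K^{-1}\rho(x)^2\le\sum_{t=1}^m\|x_t-x_{t-1}\|^2\le K\rho(x)^2.\tag{2}$$

(i): The decomposition $P_iz-y=P_{L_i}(z-y)+(P_iy-y)$ is orthogonal, and $P_{L_i^\perp}(z-y)=(z-P_iz)-(y-P_iy)$. Since $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$, we obtain
$$\|P_iz-y\|^2+\tfrac12\|z-P_iz\|^2\le\|z-y\|^2+2d(y,C_i)^2.$$
Sum this over $n$ sweeps and use (2).

(ii): For the linear subspaces, (2) gives $\|S_wx\|\le K\|Rx\|$ and
$$\|Rx\|^2\le K(\|x\|^2-\|T_wx\|^2)\le2K\langle x-T_wx,x\rangle=2K\langle S_wx,Rx\rangle.\tag{3}$$
Replace $x$ by $T_w^nx$ and apply Fact 2.1.1 to bound $\|RT_w^n\|$. The remaining bound follows because $T_w^nR^*=(RT_{\bar w}^n)^*$.

(iii): The operators $\sqrt n\,T_w^nR^*$ are uniformly bounded. By (1) and Fact 2.1.1, they tend to zero pointwise on $\ker R^*+\operatorname{range}(S_w)$. It suffices to show that this subspace is dense. If $z$ is orthogonal to it, then $z=\lim Ry_k$ for some sequence $(y_k)$. By (3) and (ii),
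$$\|Ry_k\|^2\le2K\langle S_wy_k,Ry_k-z\rangle\to0,$$
so $z=0$.

(iv): Each step of a sweep lies in some $L_i^\perp$, so $u:=Q_wx-x\in\operatorname{range}(R^*)$. Apply (iii) to $Q_w^nx-x=\sum_{k<n}T_w^ku$. ∎

### 2.2. Asymptotically independent equations

**Lemma 2.2.1.** Let $(\phi_w)_{w\in\mathcal W}$ be linearly independent vectors in a Hilbert space. For each $w$, let $\phi_w^j$ be defined for large $j$ with $\phi_w^j\to\phi_w$, and let $(\tau_w^j)_j$ be a square summable real sequence. Then there are vectors $z^j$ with $\sum_j\|z^j\|^2<\infty$ such that, for each $w$,
$$\langle z^j,\phi_w^j\rangle=\tau_w^j\quad\text{for all sufficiently large }j.$$

**Proof.** Identify $\mathcal W$ with $\{1,2,\dots\}$. The Gram matrices of $\phi_1^j,\dots,\phi_k^j$ converge to an invertible matrix. Hence there are $J_k$ and $K_k$ such that, for $j\ge J_k$, the first $k$ equations have a solution with $\|z^j\|^2\le K_k\sum_{w\le k}|\tau_w^j|^2$. Enlarge the $J_k$ so that they increase strictly and
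$$K_k\sum_{j\ge J_k}\sum_{w\le k}|\tau_w^j|^2\le2^{-k}.$$
Use this solution for $J_k\le j<J_{k+1}$, and put $z^j:=0$ for $j<J_1$. ∎

### 2.3. Shadows

The next lemma isolates the mechanism of De Pierro's example.

**Lemma 2.3.1.** Suppose $H=\mathbb R^d\times\mathbb R$ and $C_i+(0,1)\subseteq C_i$ for all $i$. Let $A_i$ be the image of $C_i$ in $\mathbb R^d$. Then $w$ has a cycle for $(C_i)$ if and only if it has a cycle $(g_t)$ for $(\overline{A_i})$ with $g_t\in A_{w_t}$ for all $t$.

**Proof.** Let $f_t=(g_t,h_t)$ be a cycle. Testing the normal vector $f_{t-1}-f_t$ against the point $f_t+(0,1)\in C_{w_t}$ gives $h_{t-1}\le h_t$. By periodicity, $h_t$ is constant. Hence $g_{t-1}-g_t$ is normal to $\overline{A_{w_t}}$ at $g_t$.

Conversely, given $(g_t)$, the points $(g_t,h)$ lie in $C_{w_t}$ for all $t$ once $h$ is large. They form a cycle for the cylinders $\overline{A_i}\times\mathbb R$, and hence for the subsets $C_i$. ∎

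## 3. Cycles that remember their schedule

### 3.1. Affine subspaces

**Proposition 3.1.1.** There are a separable Hilbert space $X$ and closed affine subspaces $B_i=a_i+E_i$, with $E_i$ linear and $a_i\perp E_i$, that have the following properties.

(i) $\|P_{E_i}P_{E_l}\|\le1/2$ for $i\ne l$. Consequently, each schedule $w$ has a unique cycle $(g_t^w)$.

(ii) As $w$ ranges over any set of pairwise inequivalent schedules, the vectors $g_0^w$ are linearly independent, and so are the vectors
$$\Delta^w:=\Big(\sum_{1\le t\le m,\ w_t=i}(g^w_{t-1}-g^w_t)\Big)_{i=1}^N\in X^N.$$
In particular, no cycle is constant and $\bigcap_iB_i=\emptyset$.

**Proof.** *Step 1: a detector for one word.* Let $\sigma=(\sigma_0,\dots,\sigma_k)$, with $k\ge1$, be a word whose neighbouring letters differ, and let $0<\theta\le1/4$. Choose a basis $\xi_0,\dots,\xi_k$ of $\mathbb R^{k+1}$ consisting of unit vectors, with $\langle\xi_j,\xi_{j+1}\rangle=\theta$ and all other pairs orthogonal. This is possible because the prescribed Gram matrix is positive definite. Put
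$$E_i:=\operatorname{span}\{\xi_j:j\ge1,\ \sigma_j=i\},\qquad a_i:=[\sigma_0=i]\,\xi_0.$$
Vectors carrying the same letter are orthonormal. Thus $a_i\perp E_i$. The off-diagonal part of the Gram matrix has norm at most $2\theta$, so (i) holds.

Write the cycle of a schedule $w$ as $g_t=\sum_j\theta^jh_{t,j}\xi_j$, and set $h_{t,k+1}:=0$. We have
$$P_{B_i}x=a_i+\sum_{j\ge1,\ \sigma_j=i}\langle x,\xi_j\rangle\xi_j.$$
In particular, $h_{t,j}=0$ unless $w_t=\sigma_j$. Because $w_{t-1}\ne w_t$, it follows that
$$h_{t,0}=[w_t=\sigma_0],\qquad h_{t,j}=[w_t=\sigma_j]\,(h_{t-1,j-1}+\theta^2h_{t-1,j+1})\quad(1\le j\le k).$$
This is a square linear system, with $t$ taken modulo $m$. At $\theta=0$ it is invertible, since it can be solved by induction on $j$. Therefore
$$\lim_{\theta\to0}h_{t,k}=\big[(w_{t-k},\dots,w_t)=\sigma\big].\tag{4}$$

*Step 2: all detectors at once.* Enumerate the pairs $(\sigma,\theta)$ with $\theta\in\{1/4,1/5,\dots\}$. Dilate the $n$th configuration by $2^{-n}$ and take the Hilbert direct sum. Property (i) persists, and cycles are computed summand by summand.

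*Step 3: independence.* Consider a linear relation among the vectors $g_0^v$, or among the vectors $\Delta^v$, where $v$ runs over finitely many inequivalent schedules. Let $w$ be one of them. Take for $k$ a common period of these schedules, and put $\sigma:=(w_{-k},\dots,w_0)$. This word does not occur in the periodic extension of any $v\ne w$, since an occurrence would make $v$ and $w$ equivalent.

In the summand $(\sigma,\theta)$, take the coefficient of $\xi_k$, undo the dilation, divide by $\theta^k$, and let $\theta\to0$. By (4), this operation sends $g_0^v$ to $[v=w]$.

Now apply it to the component of $\Delta^v$ with index $\sigma_k$. The terms $g^v_{t-1}$ contribute nothing, because $v_{t-1}\ne\sigma_k$ whenever $v_t=\sigma_k$. So the result is minus the number of occurrences of $\sigma$ per period of $v$, which is nonzero exactly when $v=w$.

In either case, the coefficient of $w$ in the relation vanishes. ∎

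### 3.2. Discs

**Proposition 3.2.1.** There are disjoint closed discs $D_1,\dots,D_N$ in $\mathbb R^2$ for which every schedule has a unique cycle, and the cycles of inequivalent schedules have no point in common.

**Proof.** For distinct centres $z_i$, let $u_{ij}:=(z_j-z_i)/\|z_j-z_i\|$. Choose the centres so that, whenever $i\ne j$, the numbers $\det(u_{ij},u_{jk})$ with $k\ne j$ are distinct and different from $\pm1$. This excludes only finitely many nontrivial analytic equations. The value for $k=i$ is $0$, so no three centres are collinear.

Give all discs a small radius $r$. For $i\neq j$, the map $P_{D_i}$ is a strict contraction on $D_j$. Hence each schedule has a unique cycle.

Let $\Gamma_j:=\bigcup_{k\ne j}P_{D_j}(D_k)$. We claim that, for small $r$, each $P_{D_i}$ is injective on $\bigcup_{j\ne i}\Gamma_j$. The arcs $P_{D_i}(D_j)$ with $j\ne i$ are disjoint, so it suffices to treat a single $\Gamma_j$.

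The points of $\Gamma_j$ have the form $z_j+ru$, where $u$ is a unit vector within $O(r)$ of some $u_{jk}$. The projection of such a point onto $D_i$ determines its direction from $z_i$, and hence the number
$$\frac{\det(u_{ij},u)}{\|z_j-z_i\|+r\langle u_{ij},u\rangle}.$$
As $r\to0$, this function on the unit circle converges in $C^1$ to a function with distinct values and nonzero derivatives at the points $u_{jk}$. For small $r$ it is therefore injective on a fixed neighbourhood of these points. The claim follows.

Every cycle satisfies $g_t\in\Gamma_{w_t}$. The point $g_t$ determines $w_t$ and, by the claim, $g_{t-1}$. It thus determines the entire past of the schedule, and so its equivalence class. ∎

## 4. Slow modes

### 4.1. Passing to linear subspaces

Keep the configuration of Proposition 3.1.1. Let $Y:=X\oplus\mathbb Re$, where $e$ is a unit vector orthogonal to $X$, and define
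$$\boxed{L_i^\varepsilon:=E_i+\mathbb R(e+\varepsilon a_i).}$$
For $\varepsilon>0$, this is the linear span of $e+\varepsilon B_i$. Its orthogonal projection is
$$P_i^\varepsilon y=P_{E_i}y+\frac{\langle y,e+\varepsilon a_i\rangle}{1+\varepsilon^2\|a_i\|^2}\,(e+\varepsilon a_i).$$
This operator depends analytically on $\varepsilon$, and
$$P_i^\varepsilon(e+\varepsilon x)=e+\varepsilon P_{B_i}x+O(\varepsilon^2)\quad\text{for each }x\in X.\tag{5}$$
Let $T_w^\varepsilon$ and $S_w^\varepsilon$ be the operators of Subsection 2.1 for these subspaces.

**Proposition 4.1.1.** Fix a schedule $w$.

(i) $\|T_w^\varepsilon\|<1$ for every $\varepsilon>0$.

(ii) For small $\varepsilon>0$ there are $\lambda\in(0,1)$, $\eta\in e+X$, and $\zeta\in Y$, depending on $w$ and $\varepsilon$, such that $T^\varepsilon_{\bar w}\eta=\lambda\eta$ and
$$\|(T_w^\varepsilon)^ny-\lambda^n\langle y,\eta\rangle\zeta\|\le K(3/4)^n\|y\|\qquad(y\in Y,\ n\ge0).$$
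The constant $K$ does not depend on $\varepsilon$.

(iii) There is $\kappa_w>0$ such that, as $\varepsilon\to0$,
$$\zeta\to e,\qquad\frac{\eta-e}{\varepsilon}\to g_0^{\bar w},\qquad\frac{S^\varepsilon_{\bar w}\eta}{\varepsilon}\to\Delta^{\bar w},\qquad\frac{1-\lambda}{\varepsilon^2}\to\kappa_w.$$

**Proof.** (i): The operator $T_w^\varepsilon$ is a finite rank perturbation of an operator of norm at most $1/2$. If its norm were $1$, the norm would therefore be attained at a unit vector. That vector would lie in every $L_i^\varepsilon$. But $\bigcap_iL_i^\varepsilon=\{0\}$, because $\bigcap_iB_i=\emptyset$ and $\bigcap_iE_i=\{0\}$.

(ii) and (iii): The operator $T_w^0$ fixes $e$ and maps $X$ into itself with norm at most $1/2$. So $1$ is an isolated simple eigenvalue. By analytic perturbation theory (Kato [10, Chapter VII, §1]), it continues to a real simple eigenvalue $\lambda$ with an analytic rank one spectral projection, while the rest of the spectrum stays inside the circle of radius $3/4$. Write this projection as $\langle\cdot,\eta\rangle\zeta$ with $\langle\eta,e\rangle=1$. Then $\eta$ and $\zeta$ are analytic and equal $e$ at $\varepsilon=0$. The resolvent is bounded on that circle uniformly in small $\varepsilon$, so Cauchy's formula gives the estimate in (ii).

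Write $\eta=e+\varepsilon x+O(\varepsilon^2)$ with $x\in X$. Inserting this into $T^\varepsilon_{\bar w}\eta=\lambda\eta$ and using (5) shows that $x$ is fixed by the $\bar w$-sweep over the $B_i$. Hence $x=g_0^{\bar w}$. By (5) again, the $\bar w$-sweep from $\eta$ satisfies
$$\eta_t=e+\varepsilon g_t^{\bar w}+O(\varepsilon^2).$$
This gives the limit of $S^\varepsilon_{\bar w}\eta/\varepsilon$. Finally, by Pythagoras' theorem,
$$(1-\lambda^2)\|\eta\|^2=\sum_{t=1}^m\|\eta_{t-1}-\eta_t\|^2.$$
So the last limit holds with $\kappa_w:=\frac12\sum_{t=1}^m\|g^{\bar w}_{t-1}-g^{\bar w}_t\|^2>0$. In particular, $0<\lambda<1$ for small $\varepsilon>0$. ∎

**Definition 4.1.2.** For small $\varepsilon>0$, the *amplitude* of $z=(z_1,\dots,z_N)\in Y^N$ for the schedule $w$ is
$$s_w^\varepsilon(z):=\frac{\langle z,S^\varepsilon_{\bar w}\eta\rangle}{1-\lambda}.$$

The $w$-sweep from $0$ over the affine subspaces $z_i+L_i^\varepsilon$ ends at
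$$b=\sum_{t=1}^mP^\varepsilon_{w_m}\cdots P^\varepsilon_{w_{t+1}}(I-P^\varepsilon_{w_t})z_{w_t}.$$
Taking adjoints gives the first identity below. The second holds because the components of $S^\varepsilon_{\bar w}\eta$ add up to $(1-\lambda)\eta$.
$$\langle b,\eta\rangle=(1-\lambda)\,s_w^\varepsilon(z),\qquad s_w^\varepsilon(y,\dots,y)=\langle y,\eta\rangle.\tag{6}$$

### 4.2. Direct sums

Put $\varepsilon_j:=2^{-j}$ and $H:=\ell_2(Y)$, a separable infinite-dimensional Hilbert space. Suppose the vectors $z^j\in Y^N$ satisfy
$$\sum_jd(0,z_i^j+L_i^{\varepsilon_j})^2<\infty\quad\text{for each }i.\tag{7}$$
Then the sets
$$\boxed{C_i:=\{(y^j)\in H:\ y^j\in z_i^j+L_i^{\varepsilon_j}\text{ for all }j\}}$$
are nonempty closed affine subspaces, and their projections act coordinatewise.

**Proposition 4.2.1.** Let $\alpha\in[-\infty,1/2)\setminus\{0\}$. Suppose that $s_w^{\varepsilon_j}(z^j)=4^{j\alpha}$ for all large $j$, where $4^{-\infty}:=0$. Then $w$ has exponent $\alpha$ for the starting point $0$.

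**Proof.** Write $\lambda_j$ and $\zeta_j$ for the objects of Proposition 4.1.1 at $\varepsilon_j$. Choose $j_0$ so that, for $j\ge j_0$, they are defined, the hypothesis holds, $\lambda_j\ge1/2$, and $1/2\le\|\zeta_j\|\le2$.

We have $Q_w^n0=\sum_{k<n}T_w^k(Q_w0)$. Apply Proposition 4.1.1.(i) to the finitely many coordinates $j<j_0$. Apply Proposition 4.1.1.(ii) and (6) to the others. Since $Q_w0\in H$, this yields
$$Q_w^n0=u_n+\big((1-\lambda_j^n)\,4^{j\alpha}\zeta_j\big)_{j\ge j_0},$$
where $(u_n)$ converges linearly in $H$. This settles the case $\alpha=-\infty$.

Recall that $1-\lambda_j\asymp4^{-j}$. If $\alpha>0$, the squared norm of the second term is comparable to
$$\sum_{j\ge j_0}16^{j\alpha}\min\{1,n4^{-j}\}^2\asymp n^{2\alpha}.$$

If $-\infty<\alpha<0$, the second term converges, and its squared distance to its limit is comparable to $\sum_{j\ge j_0}16^{j\alpha}\lambda_j^{2n}$. Here $\lambda_j^{2n}$ lies between $\exp(-Kn4^{-j})$ and $\exp(-n4^{-j}/K)$. Splitting the sum at $4^j=n$ shows that it is again comparable to $n^{2\alpha}$. ∎

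## 5. Main results

### 5.1. Rates that do not depend on the schedule

In this subsection the $C_i$ are closed affine subspaces and the starting point $x^0$ is fixed.

***The consistent case.***

**Theorem 5.1.1.** Suppose $\bigcap_iC_i\ne\emptyset$ and some schedule has exponent $\alpha$.

(i) If $-1/2<\alpha<0$, then every schedule has exponent $\alpha$.

(ii) If $\alpha<-1/2$, then every schedule converges at the rate $o(n^{-1/2})$.

**Proof.** By Fact 1.1.1, all schedules have the same limit. Translate it to the origin, so that $C_i=L_i$, and put $r_w(n):=\|T_w^nx^0\|$. Suppose $r_w(n)=O(n^\alpha)$, where we replace $\alpha=-\infty$ by $-1$. By (1) and Proposition 2.1.2.(ii),
$$x^0=T_w^kx^0+R^*\sum_{j<k}S_wT_w^jx^0,\qquad\|S_wT_w^jx^0\|\le K\|RT_w^{\lceil j/2\rceil}\|\,r_w(\lfloor j/2\rfloor)=O(j^{\alpha-1/2}).\tag{8}$$

(ii): The series in (8) converges absolutely, so $x^0\in\operatorname{range}(R^*)$. Now use Proposition 2.1.2.(iii).

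(i): Applying $T_v^n$ to (8) gives, for every schedule $v$,
$$r_v(n)\le r_w(k)+Kn^{-1/2}k^{\alpha+1/2}\qquad(n,k\ge1).$$
With $k=n$ we get $r_v(n)=O(n^\alpha)$. The inequality therefore also holds with $v$ and $w$ interchanged. Suppose $r_w(n)\ge cn^\alpha$ for large $n$. Taking $n=\Lambda k$, with $\Lambda$ an integer, gives
$$r_v(k)\ge(c\Lambda^\alpha-K\Lambda^{-1/2})\,k^\alpha\quad\text{for large }k.$$
Since $\alpha>-1/2$, the coefficient is positive when $\Lambda$ is large. ∎

**Remark 5.1.2.** The threshold recalls Kato's theorem [9] that the fractional powers of an operator given by a sectorial form, and those of its real part, have the same domain for exponents below $1/2$. That analogy suggested the statement.

***The case of an unattained zero gap.***

**Theorem 5.1.3.** Suppose $\bigcap_iC_i=\emptyset$ and $\inf\rho=0$. Then no schedule has a cycle. If some schedule has exponent $\alpha$, then $0<\alpha<1/2$ and every schedule has exponent $\alpha$.

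**Proof.** Divide the inequality of Proposition 2.1.2.(i) by $n$, let $n\to\infty$, and then let $\rho(y)\to0$. This gives
$$\liminf_n\rho(Q_w^nx)=0\quad\text{for all }w\text{ and }x.\tag{9}$$
A fixed point of $Q_w$ would thus lie in every $C_i$, so there is none. Hence $\alpha>0$, and $\alpha<1/2$ by Proposition 2.1.2.(iv).

Translate so that $x^0=0$, and suppose $\|Q_w^n0\|=O(n^\alpha)$. Since $Q_w^{k+l}0-Q_w^k0=T_w^kQ_w^l0$, formula (1) and Proposition 2.1.2.(ii) give
$$|\rho(Q_w^{k+l}0)-\rho(Q_w^k0)|\le Kk^{\alpha-1/2}\qquad(0\le l\le k).$$
Summing over dyadic blocks extends this bound, with a larger $K$, to all $l\ge0$. By (9), $\rho(Q_w^k0)\le Kk^{\alpha-1/2}$.

Now apply Proposition 2.1.2.(i) to another schedule $v$, with $x=0$ and $y=Q_w^k0$:
$$\|Q_v^n0\|\le2\|Q_w^k0\|+Kn^{1/2}k^{\alpha-1/2}\qquad(n,k\ge1).$$
With $k=n$ we get $\|Q_v^n0\|=O(n^\alpha)$, so $v$ and $w$ may again be interchanged. Suppose $\|Q_w^n0\|\ge cn^\alpha$ for large $n$. Taking $n=\lceil\delta k\rceil$ gives
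$$2\|Q_v^k0\|\ge(c\delta^\alpha-K\delta^{1/2})\,k^\alpha\quad\text{for large }k.$$
The coefficient is positive when $\delta>0$ is small. ∎

### 5.2. The affine subspace case in general

Apart from the bound $o(\sqrt n)$, the two preceding theorems are the only constraints on the exponents.

**Theorem 5.2.1.** (trichotomy) Let $N\ge3$, and let $\alpha_w\in[-\infty,\infty)\setminus\{0\}$ for each $w\in\mathcal W$. Say that closed affine subspaces $C_1,\dots,C_N$ *realize* this family if there is a starting point for which every $w\in\mathcal W$ has exponent $\alpha_w$.

(i) The family is realized by subspaces with a common point if and only if either all $\alpha_w<-1/2$, or all $\alpha_w$ equal one number in $[-1/2,0)$.

(ii) It is realized by subspaces with no common point and gap zero if and only if all $\alpha_w$ equal one number in $(0,1/2)$.

(iii) It is realized by subspaces with positive gap if and only if all $\alpha_w<1/2$.

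In each case the subspaces can be chosen in $\ell_2$.

**Proof.** *Necessity.* In (i), all exponents are negative. By Theorem 5.1.1, if one exceeds $-1/2$ then all are equal, and if one is below $-1/2$ then all are below $-1/2$. The only other possibility is that all equal $-1/2$. For (ii) use Theorem 5.1.3, and for (iii) use Proposition 2.1.2.(iv).

*Sufficiency.* By Proposition 4.2.1, it is enough to find vectors $z^j$ that satisfy (7), give subspaces of the required type, and have
$$s_w^{\varepsilon_j}(z^j)=4^{j\alpha_w}\quad\text{for each }w\in\mathcal W\text{ and all large }j.\tag{10}$$
Write $\lambda_w^j$ and $\eta_w^j$ for the objects of Proposition 4.1.1 at $\varepsilon_j$. The reverses of the members of $\mathcal W$ are pairwise inequivalent, so Proposition 3.1.1.(ii) applies to them.

*Case 1: arbitrary exponents below $1/2$.* By Proposition 4.1.1.(iii),
$$\phi_w^j:=\frac{\varepsilon_j\,S^{\varepsilon_j}_{\bar w}\eta_w^j}{1-\lambda_w^j}\ \longrightarrow\ \frac{\Delta^{\bar w}}{\kappa_w},$$
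and these limits are linearly independent. The sequences $\tau_w^j:=2^{-j}4^{j\alpha_w}$ are square summable. Lemma 2.2.1 provides a square summable sequence $(z^j)$ in $Y^N$ with $\langle z^j,\phi_w^j\rangle=\tau_w^j$ for large $j$. This gives (7) and (10).

To ensure a positive gap, replace $C_i$ by $C_i\times\{i\}\subseteq H\times\mathbb R$. The exponents do not change, and (iii) is proved.

*Case 2: arbitrary exponents below $-1/2$.* Now take
$$\phi_w^j:=\frac{\eta_w^j-e}{\varepsilon_j}\ \longrightarrow\ g_0^{\bar w},\qquad\tau_w^j:=2^j4^{j\alpha_w}.$$
Lemma 2.2.1 applies in $X$ and provides a square summable sequence $(y^j)$. Put $z^j:=(y^j,\dots,y^j)$. Then (7) holds, and (10) follows from (6) because $y^j\perp e$. The point $(y^j)\in H$ lies in every $C_i$.

*Case 3: one common exponent $\alpha\in[-1/2,1/2)\setminus\{0\}$.* Put $y^j:=4^{j\alpha}e$ and $z^j:=(y^j,\dots,y^j)$. Again (6) gives (10). Condition (7) holds because
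$$d(0,y^j+L_i^{\varepsilon_j})\le4^{j\alpha}2^{-j}\|a_i\|.$$
If $\alpha<0$, then $(y^j)$ belongs to $H$ and is a common point. Together with Case 2, this proves (i).

If $\alpha>0$, the same bound shows that $\rho(y^1,\dots,y^k,0,0,\dots)\to0$, so the gap is zero. There is no common point, since the orbits are unbounded. This proves (ii). ∎

**Corollary 5.2.2.** Let $N\ge3$ and let $\mathcal A$ be any subset of $\mathcal W$. There are closed affine subspaces $C_1,\dots,C_N$ of $\ell_2$ such that, for every starting point $x$, the sequence $(Q_w^nx)$ converges in norm if $w\in\mathcal A$ and tends to infinity if $w\in\mathcal W\setminus\mathcal A$.

**Proof.** In Theorem 5.2.1.(iii), take $\alpha_w:=-\infty$ on $\mathcal A$ and $\alpha_w:=1/4$ elsewhere. Then apply Fact 1.1.1. ∎

**Remarks 5.2.3.**

- There are three closed affine subspaces for which $(P_3P_2P_1)^n0$ converges linearly while $\|(P_1P_2P_3)^n0\|\asymp n^{0.49}$. The linear parts of these two maps are adjoint to each other. They therefore have the same spectrum, and the two orders have the same angle.
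- It can happen that every order of the sets converges while every schedule not equivalent to an order diverges. The opposite can also happen.
- Infinite dimension is essential here. For affine subspaces of Euclidean space, every schedule converges linearly [4, Theorem 5.7.8].

### 5.3. Convex sets in Euclidean space

For general convex sets, three dimensions suffice. Lifting a planar configuration to $\mathbb R^3$ was also used, for a different purpose, by Cominetti, Roshchina, and Williamson [7].

**Theorem 5.3.1.** Let $N\ge3$.

(i) For every $\mathcal A\subseteq\mathcal W$, there are closed convex nonempty sets $C_1,\dots,C_N\subseteq\mathbb R^3$ such that $w\in\mathcal W$ has a cycle if and only if $w\in\mathcal A$.

(ii) Only finitely many subsets of $\mathcal W$ arise in this way from sets in $\mathbb R^2$.

**Proof.** (i): Take the discs of Proposition 3.2.1. Let $p_1,p_2,\dots$ enumerate a countable dense subset of $\operatorname{int}(D_1)$, together with all points in which the cycles of the schedules in $\mathcal A$ meet $D_1$. Put
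$$C_1:=\overline{\operatorname{conv}}\bigcup_n\big(\{p_n\}\times[n,\infty)\big),\qquad C_i:=D_i\times\mathbb R\quad(i\ge2).$$
In the notation of Lemma 2.3.1, $\overline{A_1}=D_1$, every $p_n$ lies in $A_1$, and $A_i=D_i$ for $i\ge2$.

We claim that every $p\in A_1\cap\operatorname{bd}(D_1)$ is one of the $p_n$. Choose $h$ with $(p,h)\in C_1$, and an affine function $\ell$ that is positive on $D_1\setminus\{p\}$ and zero at $p$. The point $(p,h)$ is a limit of convex combinations of points on the generating rays, and we may assume that these combinations have height at most $h+1$. Each of them gives weight at least $1/2$ to the indices $n\le2h+2$. Hence
$$0=\ell(p)\ge\tfrac12\min_{n\le2h+2}\ell(p_n),$$
and the claim follows.

The points of a planar cycle lie on the boundaries of the discs, and inequivalent schedules have disjoint cycles. So the planar cycle of $w\in\mathcal W$ meets $D_1$ only in points of $A_1$ if and only if $w\in\mathcal A$. Lemma 2.3.1 gives (i).

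(ii): If the recession cones of the $C_i$ have intersection $\{0\}$, then in Euclidean space every schedule has a cycle [4, Theorem 5.3.1.(iii)]. Otherwise, after a rotation, Lemma 2.3.1 applies with $d=1$, and the $A_i$ are intervals.

An increasing homeomorphism $\psi$ of $\mathbb R$ satisfies $P_{\psi(J)}\circ\psi=\psi\circ P_J$ for every closed interval $J$. The criterion of the lemma is therefore invariant under $\psi$. Up to such homeomorphisms there are only finitely many $N$-tuples of intervals: a tuple is determined by the relative order of the endpoints, by which of them are infinite, and by which of them are included. ∎

We close with the borderline case of Theorem 5.1.1.

**Open Problem 5.3.2.** Suppose the affine subspaces intersect and one schedule has exponent $-1/2$. By Theorem 5.1.1, no other schedule has a different exponent. Must every other schedule have an exponent?
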